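# Best of Both Worlds for Linear MDPs in Polynomial Time, from Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes whose transitions are unknown and whose losses may be stochastic or adversarial. Existing algorithms guarantee either polylogarithmic regret for stochastic losses or $\sqrt K$ regret for adversarial ones over $K$ episodes. We give one polynomial-time algorithm with both guarantees. Its regret is $\mathrm{poly}(d,H,\log K)\sqrt K$ against an adversary, and $\mathrm{poly}(d,H,\log K)/\mathsf{gap}$ for stochastic losses with unique optimal actions. Besides the trajectory, it observes only the total loss of each episode.

Both bounds follow from one inequality: regret against a deterministic policy scales with the square root of the number of episodes in which the learner departs from that policy. We build on the approximate separation method of Liu, Wei and Zhou (2026), which either turns a target feature vector into a list of policies or cuts it from an outer approximation of the unknown feasible set. We develop a *relative* form of this method, whose errors shrink as the policies involved come to agree.

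## 1 Introduction

A learner seldom knows in advance whether its losses are stochastic or adversarial. Best-of-both-worlds algorithms obtain polylogarithmic regret in the first case and $\sqrt K$ regret in the second without being told which holds (Bubeck and Slivkins, 2012). For tabular MDPs, such algorithms exist with known transitions (Jin and Luo, 2020), unknown transitions (Jin et al., 2021; Dann et al., 2023a), and aggregate feedback (Ito et al., 2025). For linear MDPs, the two rates have been reached only by separate algorithms (He et al., 2021; Liu et al., 2024, 2026). To our knowledge, obtaining both has remained open, even with per-step feedback and unlimited computation.

We obtain both in polynomial time and from aggregate feedback. With feature dimension $d$ and horizon $H$, our adversarial bound is $\widetilde O(d^5H^{9/2}\sqrt K)$, the same as that of Liu et al. (2026). The same algorithm has polylogarithmic regret for stochastic losses, and a loss corruption of unknown size $C$ adds a term of order $\sqrt C$. The result also covers linear contextual bandits with an unknown context distribution, without a simulator or an eigenvalue assumption.

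Our starting point is the method of Liu et al. (2026). They view the MDP as a linear bandit over the unknown set of expected policy features and run continuous exponential weights on a convex superset. Each point requested by the bandit algorithm is either cut off or compiled into executable policies, together with a certified error.

Three parts of that method cost $\sqrt K$ even when the losses never change. The loss estimator remains noisy after the learner has settled on a policy. Policy features are estimated only to accuracy $1/\sqrt k$ after $k$ episodes. Finally, the cuts must leave a margin of the same size to protect the comparator.

We address these in turn. First, we draw two policies, execute one, and use the loss only if the other would have acted differently. Second, we measure features relative to the average past policy, and apply regression to a stored trajectory only from the point where it departs from the evaluated policy. Third, the margin now needed depends on how often the past trajectories depart from the comparator, which is unknown. We make this margin an extra coordinate of the decision set and let exponential weights learn it.

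Like the tabular results above, our stochastic bound assumes unique optimal actions. Its polynomial factors are much larger than those of algorithms designed for stochastic losses alone.

Section 2 gives the setting and the results, and Section 3 the algorithm. Section 4 outlines the regret analysis. Section 5 constructs relative separation and proves the main theorem. Section 6 treats running time.

## 2 Preliminaries

The MDP has disjoint countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, at most $A$ actions per state, and fixed unknown kernels $P_h$. All value functions vanish on $\mathcal S_{H+1}$. A *policy* is deterministic and Markov, and the learner randomizes by drawing one.

Before episode $k$, the environment chooses losses $\ell_{k,h}(s,a)\in[0,1]$, possibly using earlier episodes. The learner draws $\pi_k$ and observes its trajectory $\omega_k=(s_{k,h},a_{k,h})_h$ and a number $L_k\in[0,H]$. Given the past, the learner's draws and $\omega_k$, the mean of $L_k$ is $\sum_h\ell_{k,h}(s_{k,h},a_{k,h})$.

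**Linear MDPs.** Features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ are known. Following Jin et al. (2020), for every bounded $f$ on $\mathcal S_{h+1}$ we assume
$$P_hf=\langle\phi,w_h(f)\rangle,\quad \|w_h(f)\|\le\sqrt d\,\|f\|_\infty,\qquad \ell_{k,h}=\langle\phi,\theta_{k,h}\rangle,\quad\|\theta_{k,h}\|\le\sqrt d .$$
A random initial state is modelled by a first layer with one action. Linear contextual bandits with i.i.d. contexts are therefore the case $H=2$.

Put $p=dH$. For $s\in\mathcal S_h$, let $r(s,a)\in\mathbb R^p$ hold $\phi(s,a)$ in block $h$ and zeros elsewhere. Write $\phi^\pi=\mathbb E_\pi\sum_h r(s_h,a_h)$ and $\theta_k=(\theta_{k,h})_h$, so that $\|\phi^\pi\|\le\sqrt H$ and $\|\theta_k\|\le\sqrt p$. The regret against a fixed policy $\pi^*$ is
$$\mathrm{Reg}_K(\pi^*)=\mathbb E\sum_{k=1}^K\langle\phi^{\pi_k}-\phi^{\pi^*},\theta_k\rangle .$$
For oblivious losses, its maximum over $\pi^*$ is the usual regret.

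**Disagreement.** For a trajectory, let $\tau_\pi$ be the first $h$ with $a_h\ne\pi(s_h)$, or $H+1$ if there is none. We use the following fact repeatedly.

> **(P)** A partial trajectory whose actions agree with both $\pi$ and $\pi'$ has the same probability under the two policies.

By (P), $\mathrm{dis}(\pi',\pi):=\mathbb P_{\pi'}(\tau_\pi\le H)$ is the total variation distance between the two trajectory laws. It is therefore symmetric and obeys the triangle inequality. Also, running $\pi'$ before layer $\tau_\pi$ and $\pi$ from then on produces a trajectory of $\pi$. So for any per-step cost $f$ with value functions $V_f$,
$$V_f^\pi(s_1)-V_f^{\pi'}(s_1)=\mathbb E_{\pi'}\Big[V^\pi_f(s_{\tau_\pi})-\sum_{h\ge\tau_\pi}f(s_h,a_h)\Big]=\mathbb E_{\pi'}\big[(V^\pi_f-V_f^{\pi'})(s_{\tau_\pi})\big].\tag{1}$$
Let $\mathrm{Dev}_K(\pi^*)=\mathbb E\sum_k\mathrm{dis}(\pi_k,\pi^*)$ be the expected number of episodes in which the learner departs from $\pi^*$.

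**Theorem 2.1 (Main result).** *Algorithm 1 uses $\mathrm{poly}(K,d,H,A)$ arithmetic operations. For every policy $\pi^*$,*
$$\mathrm{Reg}_K(\pi^*)\le\widetilde O\Big(\min\Big\{d^5H^{9/2}\sqrt K,\ \ d^{11/2}H^5\sqrt{\mathrm{Dev}_K(\pi^*)}+d^7H^6\Big\}\Big).$$

For the stochastic consequences, fix a loss vector $\theta^\circ$ with optimal value functions $Q^\circ,V^\circ$ and a greedy policy $\pi^*$. Define
$$\mathsf{gap}(s)=\min_{a\ne\pi^*(s)}Q^\circ(s,a)-V^\circ(s),\qquad C=\mathbb E\sum_k\sup_\pi|\langle\phi^\pi,\theta_k-\theta^\circ\rangle|,$$
where an empty minimum is $+\infty$. Stochastic losses correspond to $C=0$, with their noise carried by $L_k$.

**Corollary 2.2.** *The following hold without knowledge of $\mathsf{gap}$, $C$, $\kappa$ or $\alpha$.*

1. *If $\mathsf{gap}(s)\ge\mathsf{gap}\in(0,H]$ at every state that $\pi^*$ can reach, then*
$$\mathrm{Reg}_K(\pi^*)\le\widetilde O\Big(\frac{d^{11}H^{10}}{\mathsf{gap}}+\sqrt{\frac{d^{11}H^{10}\,C}{\mathsf{gap}}}\Big).$$
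2. *If $C=0$ and $\mathbb P_{\pi^*}(\min_h\mathsf{gap}(s_h)\le t)\le\kappa t^\alpha$ for some $\kappa,\alpha>0$ and all $t>0$, then $\mathrm{Reg}_K(\pi^*)\le\widetilde O\big(d^{11}H^{10}(1+\sqrt\kappa)K^{1/(2+\alpha)}\big)$.*

**Notation.** We assume $K\ge2$ and set $m=p+1$ and $R=2\sqrt H$. Unmarked norms are Euclidean, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $e_i$ is a standard basis vector. The notation $\widetilde O$ hides fixed powers of $\log(2dHK)$.

## 3 Algorithm Overview

The algorithm works in phases. A phase freezes the $n$ trajectories collected before it and uses the *relative features*
$$x(\pi)=\phi^\pi-\frac1n\sum_{j=1}^n\phi^{\pi_j},\qquad\|x(\pi)\|\le R .$$
The subtracted vector is unknown, but it is fixed during the phase and cancels from the regret. Exponential weights runs on points $z=(x,\zeta)\in\mathbb R^m$. We call the last coordinate $\zeta$ the *slack*.

> **Algorithm 1: Exponential weights with relative separation**
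>
> Set $\Gamma=300m^2$. Play any policy in episode 1 and set $F_1=0$.
>
> **At the start of a phase,** freeze the $n$ past trajectories and set
> $$N=1+\sum_{j\le n}F_j,\quad\eta=\frac1{108\,\Gamma R\sqrt N},\quad Z=0,\quad\mathcal O=\{(x,\zeta):\|x\|\le2R,\ 0\le\zeta\le4R\}.$$
> **In each episode $k$ of the phase:**
>
> 1. Compute estimates $\widehat\mu,\widehat\Sigma$ of the mean and covariance of $q(z)\propto e^{-\eta\langle Z,z\rangle}\mathbf 1\{z\in\mathcal O\}$ (Appendix B). Put $S=\widehat\Sigma^{1/2}$.
> 2. Call RelSEP (Algorithm 2) on each target $Y_{i,\sigma}=\widehat\mu+\frac\sigma{16}Se_i$, for $i\in[m]$ and $\sigma=\pm1$. If a call returns a cut, intersect $\mathcal O$ with it and return to line 1.
> 3. Each target now has a policy list and an error $\varepsilon_{i,\sigma}$. Put $\varepsilon_k=\big(\frac1{2m}\sum_{i,\sigma}\varepsilon_{i,\sigma}^2\big)^{1/2}$.
> 4. Draw $I\in[m]$ uniformly. Draw $\pi^+$ and $\pi^-$ uniformly from the lists of $Y_{I,+}$ and $Y_{I,-}$. Draw an independent uniform sign $\sigma_k$ and execute $\pi_k=\pi^{\sigma_k}$.
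> 5. Set $F_k=\mathbf 1\{\pi^+(s_{k,h})\ne\pi^-(s_{k,h})\text{ for some }h\}$ and
> $$\widehat\theta_k=16m\,\sigma_kF_kL_k\,(S+\mathbf I/K)^{-1}e_I .$$
> 6. Set $g_k=\widehat\theta_k+\Gamma e_m-25\eta m\varepsilon_kZ$ and $Z\leftarrow Z+g_k$.
> 7. End the phase if $k=2n$, or if $\sum_{n<j\le k}F_j=N$, or if for some $h$ the determinant of $\mathbf I+\sum_{j\le k}\phi(s_{j,h},a_{j,h})\phi(s_{j,h},a_{j,h})^\top$ has more than doubled during the phase.

**Step 1. Choose the targets.** The $2m$ targets come in opposite pairs around the estimated mean, as in Abernethy et al. (2008). Each pair probes one direction of the loss vector.

**Step 2. Compile or cut.** RelSEP either excludes a target $(y,\zeta)$ by a halfspace or finds policies whose average relative feature is near $y$. A larger slack makes a target harder to exclude and allows a less accurate list.

**Step 3. Compare two policies.** The flag $F_k$ records whether the choice between $\pi^+$ and $\pi^-$ affected the episode. If it did not, the loss estimate is zero. The learning rate decreases only with the number of flagged episodes.

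Every completed phase doubles $n$, $N$, or one of $H$ determinants lying in $[1,(K+1)^d]$. There are therefore $O(dH\log K)$ phases.

## 4 Outline of the Regret Analysis and the Price of Slack

Fix $\pi^*$, and let $\mathbb E_k$ condition on everything before the draws in line 4, including $\theta_k$. Section 5 defines *good* phases. Goodness is determined at the start of a phase, and all phases are good with probability at least $1-K^{-2}$. In a good phase there is a number $\zeta^*\ge0$, fixed at its start and unknown to the learner, with two properties.

> **(S1)** The set $\mathcal O$ always contains the ball of radius $1/K$ around $u=(x(\pi^*),\zeta^\circ)$, where $\zeta^\circ=\min\{\zeta^*,2R\}+2/K$.
>
> **(S2)** If $Y_{i,\sigma}=(y,\zeta)$ is compiled, the average relative feature $x_{i,\sigma}$ of its list satisfies $\|x_{i,\sigma}-y\|\le\varepsilon_{i,\sigma}=2\bar\Delta_{i,\sigma}+\zeta+1/K$. Here $\bar\Delta_{i,\sigma}\in[0,2R]$ is the average certificate of the listed policies.

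**Variance.** By (P), unflagged trajectories contribute equally to the values of $\pi^+$ and $\pi^-$. Discarding them introduces no bias:
$$\mathbb E_k[\sigma_kF_kL_k\mid I,\pi^+,\pi^-]=\tfrac12\langle x(\pi^+)-x(\pi^-),\theta_k\rangle.\tag{2}$$
Moreover, the triangle inequality gives
$$\mathbb E_kF_k=\mathbb E_k\,\mathrm{dis}(\pi^+,\pi^-)\le2\,\mathbb E_k\,\mathrm{dis}(\pi_k,\pi^*).\tag{3}$$
The total variance is thus governed by $\mathrm{Dev}_K(\pi^*)$.

**Bias and slack.** The last term of $g_k$ is the bias-correcting bonus used by Liu et al. (2026). It reduces the cost of inexact compilation to $O(m^2\varepsilon_k)$. Part of $\varepsilon_k$ is the slack of the targets, which need not be small. The term $\Gamma e_m$ charges every point $\Gamma$ per unit of slack. This cancels the cost of the learner's slack and leaves only that of the comparator.

Let $\chi_k$ indicate that episode $k$ lies in a good phase, and let $\zeta_k^*$ be that phase's value of $\zeta^*$. Put $\delta_k=\big(\frac1{2m}\sum_{i,\sigma}\bar\Delta_{i,\sigma}^2\big)^{1/2}$. Appendix C proves the following.

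**Lemma 4.1 (Regret bound).**
$$\mathrm{Reg}_K(\pi^*)\le\widetilde O\Big(d^4H^{9/2}\sqrt{1+\mathrm{Dev}_K(\pi^*)}\Big)+\Gamma\,\mathbb E\sum_{k=2}^K\chi_k(\delta_k+\zeta_k^*).$$

The next section shows that the last sum also scales with $\sqrt{\mathrm{Dev}_K(\pi^*)}$.

## 5 From a relative target to a policy list

RelSEP is built on a planner, RelLO, with the following interface.

> **Input:** a unit vector $c\in\mathbb R^p$.
>
> **Output:** a policy $\pi$, a vector $\widehat x$ with $\|\widehat x\|\le R$, and a certificate $\Delta\in[0,2R]$. In a good phase,
> $$\|\widehat x-x(\pi)\|\le\Delta,\qquad\langle c,\widehat x\rangle\le\langle c,x(\pi^*)\rangle+\Delta+\zeta^*.\tag{4}$$

Section 5.1 derives (S1) and (S2) from (4). Section 5.2 implements the planner.

### 5.1 Building the list or cutting off the target

The Frank–Wolfe procedure of Liu et al. (2026) controls the error by the root mean square of a list's certificates. We need their mean, because a list may consist of many accurate policies and a few exploratory ones. We therefore choose directions by online gradient ascent, as in reductions from approachability (Abernethy et al., 2011; Miryoosefi et al., 2019).

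> **Algorithm 2: RelSEP$(y,\zeta)$**
>
> Set $M=9R^2K^2$ and $v_1=0$. For $t=1,\dots,M$:
>
> 1. Put $c_t=v_t/\|v_t\|$, or $c_t=e_1$ if $v_t=0$. Let $(\pi^{(t)},\widehat x_t,\Delta_t)=\mathrm{RelLO}(c_t)$.
> 2. If $(y,\zeta)$ lies outside $\{(x,\zeta'):\langle c_t,x\rangle+\zeta'\ge\langle c_t,\widehat x_t\rangle-\Delta_t\}$, return this halfspace as a cut.
> 3. Let $v_{t+1}$ be the projection of $v_t+(\widehat x_t-y)/(3R\sqrt M)$ onto the unit ball.
>
> Return the list $(\pi^{(t)})_{t\le M}$ and $\varepsilon=2\bar\Delta+\zeta+1/K$, where $\bar\Delta=\frac1M\sum_t\Delta_t$.

**Lemma 5.1.** *Property (S1) holds in a good phase. In every phase, $\mathcal O$ contains the unit ball around $(0,3R)$.*

*Proof.* Since $R\ge2$, both balls lie in the initial set. By (4) and $\|\widehat x_t-x(\pi^*)\|\le2R$, the point $(x(\pi^*),\min\{\zeta^*,2R\})$ satisfies every cut. Passing to $u$ raises the left side of a cut by $2/K$, and a displacement of length $1/K$ lowers it by at most $\sqrt2/K$. On the second ball, the left side is at least $3R-2\ge R$, while the right side never exceeds $R$. ∎

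**Lemma 5.2.** *In a good phase, (S2) holds for every compiled target in $\mathcal O$.*

*Proof.* We have $\|\widehat x_t-y\|\le3R$. For $\|v\|\le1$, expand $\|v_{t+1}-v\|^2$, use that projection is nonexpansive, and sum over $t$. This gives
$$\sum_t\langle v-v_t,\widehat x_t-y\rangle\le3R\sqrt M=M/K.$$
No cut was returned and $\zeta\ge0$, so $\langle v_t,\widehat x_t-y\rangle\le\|v_t\|(\Delta_t+\zeta)\le\Delta_t+\zeta$. Maximizing over $v$ yields $\|\frac1M\sum_t\widehat x_t-y\|\le\bar\Delta+\zeta+1/K$. By (4), replacing each $\widehat x_t$ with $x(\pi^{(t)})$ adds at most $\bar\Delta$. ∎

### 5.2 Planning and evaluating relative to past trajectories

For a function $G$ of a trajectory, write
$$\widehat{\mathbb E}G=\frac1n\sum_{j\le n}G(\omega_j),\qquad\overline{\mathbb E}G=\frac1n\sum_{j\le n}\mathbb E_{\pi_j}G .$$
The empirical and expected rates of departure from $\pi$ are
$$\widehat\rho(\pi)=\widehat{\mathbb E}\,\mathbf 1\{\tau_\pi\le H\},\qquad\rho(\pi)=\overline{\mathbb E}\,\mathbf 1\{\tau_\pi\le H\}=\frac1n\sum_{j\le n}\mathrm{dis}(\pi_j,\pi).$$

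Let $\phi_{j,h}=\phi(s_{j,h},a_{j,h})$ and $\Lambda_h=\mathbf I+\sum_{j\le n}\phi_{j,h}\phi_{j,h}^\top$. Let $\mathrm{rd}$ round each entry to the nearest multiple of $1/(dK)$. Rounding keeps the set of possible output policies finite. For $s\in\mathcal S_h$, define
$$\Xi_h=\mathrm{rd}\big(\tfrac32\Lambda_h^{-1}\big),\qquad\nu(s,a)=\|\phi(s,a)\|_{\Xi_h},$$
$$\mathrm{Fit}_h(v,f)(s,a)=\Big\langle\phi(s,a),\ \mathrm{rd}\Big(v+\Lambda_h^{-1}\sum_{j\le n}\phi_{j,h}f(s_{j,h+1})\Big)\Big\rangle .$$
Rounding changes a matrix by at most $1/(2K)$ in operator norm, and $\Lambda_h^{-1}\succeq\mathbf I/K$. Hence
$$\Lambda_h^{-1}\preceq\Xi_h\preceq2\Lambda_h^{-1}.\tag{5}$$
Set $\beta=C_\beta d\sqrt{\log(2dHK)}$ for a large universal constant $C_\beta$, and $\iota=H\beta^2$. Write $v[h]$ for block $h$ of $v\in\mathbb R^p$.

> **Algorithm 3: RelLO$(c)$**
>
> For $h=H,\dots,1$, define on $\mathcal S_h$:
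>
> - *Task 1 (planning).* $Q^{\rm pl}=\mathrm{clip}_{[-\sqrt H,\sqrt H]}\big(\mathrm{Fit}_h(c[h],V^{\rm pl})-\sqrt H\beta\nu\big)$. Let $\pi(s)$ minimize $Q^{\rm pl}(s,\cdot)$, with ties broken in a fixed order, and put $V^{\rm pl}(s)=Q^{\rm pl}(s,\pi(s))$.
> - *Task 2 (features).* $V_i^{\rm ft}(s)=\mathrm{clip}_{[-1,1]}\big(\mathrm{Fit}_h(e_i[h],V^{\rm ft}_i)\big)(s,\pi(s))$ for $i\in[p]$.
> - *Task 3 (uncertainty).* $U(s)=\mathrm{clip}_{[0,2H]}\big(\mathrm{Fit}_h(0,U)+(1+2H\beta)\nu\big)(s,\pi(s))$.
>
> *Task 4 (splicing).* Let $\widehat x$ be the projection onto the ball of radius $R$ of
> $$\widehat{\mathbb E}\Big[V^{\rm ft}(s_{\tau_\pi})-\sum_{h\ge\tau_\pi}r(s_h,a_h)\Big].$$
> Return $\pi$, $\widehat x$ and
> $$\Delta=\min\Big\{2R,\ 20\sqrt p\,\beta\Big(\widehat{\mathbb E}\,U(s_{\tau_\pi})+\sqrt{\iota\widehat\rho(\pi)/n}+H\iota/n\Big)\Big\}.$$

Tasks 1–3 are the three least-squares recursions of Liu et al. (2026), with rounding in place of softmax smoothing. Task 4 is the empirical form of (1). A stored trajectory that never departs from $\pi$ contributes exactly zero, so it adds neither sampling error nor regression error.

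**Theorem 5.3 (Certified relative optimization).** *There is a condition on the first $n$ episodes that holds for all $n<K$ with probability at least $1-K^{-2}$. Call a phase good if its frozen data satisfy this condition. In a good phase, for every unit $c$ and every $\pi^*$, the output of RelLO satisfies (4) with*
$$\zeta^*=8H^{3/2}\beta\sqrt{\iota\,\rho(\pi^*)/n}.\tag{6}$$
*Moreover, with $\Psi(\pi)=\mathbb E_\pi\big[(\sum_h\nu(s_h,a_h))^2\big]$,*
$$\Delta\le O(\sqrt p\,H\beta^2)\Big(\sqrt{\rho(\pi)\big(\Psi(\pi)+1/n\big)}+H\iota/n\Big).\tag{7}$$

The proof is in Appendix D. The gain over an absolute certificate is the factor $\sqrt\rho$ in (6) and (7).

### 5.3 Putting the bounds together

*Proof of Theorem 2.1.* Attach a subscript $k$ to the quantities of the phase containing episode $k\ge2$. Let $D=\sum_{k\le K}\mathrm{dis}(\pi_k,\pi^*)$ and $\mathrm{Dev}=\mathbb ED\le K$.

Since $n_k\ge k/2$, we have $\sum_k1/n_k\le2\log K$. Also $\rho_k(\pi^*)\le D/n_k$, and $\rho_k(\pi_k)\le\rho_k(\pi^*)+\mathrm{dis}(\pi_k,\pi^*)$. Therefore
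$$\mathbb E\sum_k\rho_k(\pi_k)\le(1+2\log K)\,\mathrm{Dev},\qquad\Gamma\,\mathbb E\sum_k\zeta_k^*\le\widetilde O(d^4H^4\sqrt{\mathrm{Dev}}).\tag{8}$$

Let $\Lambda'_{k,h}=\mathbf I+\sum_{j<k}\phi_{j,h}\phi_{j,h}^\top$. This matrix dominates the frozen $\Lambda_h$ and has at most twice its determinant, so $\Lambda'_{k,h}\preceq2\Lambda_h$. By (5), $\nu_k^2\le4\|\phi\|^2_{(\Lambda'_{k,h})^{-1}}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives $\sum_k\|\phi_{k,h}\|^2_{(\Lambda'_{k,h})^{-1}}\le2d\log(1+K)$. Hence
$$\mathbb E\sum_k\Psi_k(\pi_k)\le8dH^2\log(1+K).\tag{9}$$

The executed policy is uniform over all $2mM$ list entries. If $\Delta_k$ denotes its certificate, then
$$\delta_k\le\sqrt{2m}\,\mathbb E_k\Delta_k\qquad\text{and}\qquad\delta_k\le\sqrt{\mathbb E_k\Delta_k^2}.$$
The first inequality, with (7)–(9) and Cauchy–Schwarz, gives
$$\Gamma\,\mathbb E\sum_k\chi_k\delta_k\le\widetilde O\Big(m^{5/2}\cdot d^{5/2}H^{3/2}\big(\sqrt{dH^2\,\mathrm{Dev}}+d^2H^2\big)\Big)=\widetilde O\big(d^{11/2}H^5\sqrt{\mathrm{Dev}}+d^7H^6\big).$$
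The second, with $\rho\le1$, bounds the same quantity by $\widetilde O(d^5H^{9/2}\sqrt K+d^{13/2}H^{11/2})$.

Insert these estimates and (8) into Lemma 4.1. In the $\sqrt K$ bound the additive term can be dropped, because $\mathrm{Reg}_K\le HK$ and $\min\{HK,d^{13/2}H^{11/2}\}\le(dH)^{13/4}\sqrt K$. Section 6 bounds the computation. ∎

*Proof of Corollary 2.2.* Write the second bound of Theorem 2.1 as $\mathrm{Reg}\le a\sqrt{\mathrm{Dev}}+b$. We may assume $\mathrm{Reg}\ge0$. For any $\pi$,
$$\langle\phi^\pi-\phi^{\pi^*},\theta^\circ\rangle=\mathbb E_\pi\sum_h\big(Q^\circ(s_h,a_h)-V^\circ(s_h)\big)\ge\mathbb E_\pi\big[\mathsf{gap}(s_{\tau_{\pi^*}});\ \tau_{\pi^*}\le H\big].$$
By (P), the path up to $s_{\tau_{\pi^*}}$ has the same probability under $\pi^*$.

In case 1, this gives $\mathrm{Reg}\ge\mathsf{gap}\cdot\mathrm{Dev}-2C$. Substituting and applying AM–GM yields $\mathrm{Reg}\le a^2/\mathsf{gap}+2a\sqrt{2C/\mathsf{gap}}+2b$.

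In case 2, it gives $\mathrm{Dev}\le\mathrm{Reg}/t+K\kappa t^\alpha$. Hence $\mathrm{Reg}\le a^2/t+2a\sqrt{K\kappa t^\alpha}+2b$, and we take $t=K^{-1/(2+\alpha)}$. ∎

## 6 Computation

The running time depends on the moment estimates, the number of cuts, and the planner.

The set $\mathcal O$ is a cylinder intersected with explicitly stored halfspaces. It contains a known unit ball and lies in the ball of radius $5R$. Appendix E shows that $\eta\|Z\|$ is polynomially bounded and that, with accurate moments, an episode adds at most
$$N_{\max}=\lceil5(m\log(5R)+K^2)\rceil$$
cuts. Log-concave sampling therefore supplies all moment estimates in polynomial time.

Each call to RelSEP makes at most $M=36HK^2$ calls to RelLO. The planner stores only regression vectors and the matrices $\Xi_h$. It evaluates its functions at the $O(nH)$ stored states, and a returned policy is evaluated by scanning the actions of the current state. The state space is never enumerated.

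## Appendix A. Related Work

### A.1 Adapting to stochastic and adversarial losses

The tabular results cited in Section 1 depend polynomially on the number of states. For linear bandits with a known action set, both guarantees were obtained by Lee et al. (2021), Ito and Takemura (2023), and Dann et al. (2023b). Kuroki et al. (2024) and Kato and Ito (2025) treat linear contextual bandits, using knowledge of or sampling access to the context distribution. The exponent in Corollary 2.2(2) is the one Kato and Ito obtain in that setting.

For stochastic linear MDPs, gap-dependent bounds appear in He et al. (2021) and Zhang et al. (2026). Corruption-robust methods such as that of Wei et al. (2022) also allow corrupted transitions, but their bounds grow at least linearly in the corruption. For adversarial linear MDPs, Liu et al. (2024) reach $\sqrt K$ inefficiently and Liu et al. (2026) do so efficiently. Kulkarni et al. (2026) also obtain the $\sqrt K$ rate, and Levy et al. (2026) give further bounds for adversarial MDPs through policy optimization. Our contribution is the simultaneous guarantee. We do not claim the best polynomial factors in either regime alone.

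### A.2 Origins of the techniques

Exponential weights over an outer set refined by cuts goes back to Hazan et al. (2018) and Ito et al. (2019). Liu et al. (2026), building also on van Erven et al. (2025), extended it to unknown sets through error certificates. We follow their architecture. The bonus originates with Lee et al. (2020) and Zimmert and Lattimore (2022).

Corollary 2.2 uses the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Theorem 2.1 is a trajectory version of the self-bounding conditions of Dann et al. (2023b). Our flag serves the same purpose as the scaled-up sampling of Ito and Takemura (2023), which needs a known action set. Narang et al. (2024) estimate differences from a reference policy in tabular MDPs. Bootstrapping at the first off-policy action is familiar from Watkins's Q($\lambda$), and the charge on slack is a form of exact penalty.

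## Appendix B. Completing the Algorithm

We use Corollary 1 of Ito et al. (2019). For a log-concave density on a convex body in $\mathbb R^m$ with mean $\mu$ and covariance $\Sigma$, it gives estimates satisfying
$$\|\widehat\mu-\mu\|_{\Sigma^{-1}}\le\epsilon,\qquad\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma\tag{10}$$
with probability $1-\delta$. It takes $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$ time and calls to membership and density oracles. We set $\epsilon=1/(32RK)$ and $\delta=1/(K^3(N_{\max}+1))$. A run that exceeds $N_{\max}$ cuts in an episode, or reaches an undefined step, plays a fixed policy from then on.

For the analysis, replace any estimate violating (10) by the exact moments. By Appendix E, this idealized run never uses the fallback. It agrees with the real run with probability at least $1-K^{-2}$. The replacement thus changes $\mathrm{Reg}_K$ by at most $2H/K$ and $\mathrm{Dev}_K$ by at most $1/K$. All regret calculations refer to the idealized run, in which
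$$\|Y_{i,\sigma}-\mu\|_{\Sigma^{-1}}\le\tfrac1{64}+\tfrac{\sqrt2}{16}\le\tfrac18 .\tag{11}$$

## Appendix C. Proofs for Section 4

### C.1 Facts about exponential weights

**Lemma C.1.** *Let $\mathcal O\subset\mathbb R^m$ be a convex body and $\Phi(v)=\log\int_{\mathcal O}e^{\langle v,z\rangle}dz$. Let $\mu,\Sigma$ be the mean and covariance of the density proportional to $e^{-\eta\langle Z,z\rangle}$ on $\mathcal O$. Then:*

- *(a) $\{z:\|z-\mu\|_{\Sigma^{-1}}\le1\}\subseteq\mathcal O$ and $\eta\|Z\|_\Sigma\le\sqrt m$;*
- *(b) $\Phi(-\eta Z+w)\le\Phi(-\eta Z)+\langle\mu,w\rangle+\|w\|_\Sigma^2$ whenever $\|w\|_\Sigma\le\frac12$;*
- *(c) $\|u-\mu\|_{\Sigma^{-1}}\le\eta\langle u-\mu,Z\rangle+4m$ for every interior point $u$.*

*Proof.* Both $\Phi$ and its conjugate $\Phi^*$ are self-concordant, and $\Phi^*$ is a barrier for $\mathcal O$ with parameter $m$ (Bubeck and Eldan, 2015; Chewi, 2023). By duality, $\nabla\Phi^*(\mu)=-\eta Z$ and $\nabla^2\Phi^*(\mu)=\Sigma^{-1}$. Part (a) is the Dikin ellipsoid property together with the definition of the barrier parameter. Part (b) is the self-concordant upper bound (Nesterov, 2004, Theorems 4.1.5 and 4.1.8).

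For (c), let $t=\|u-\mu\|_{\Sigma^{-1}}$ and $y=(u+\mu)/2$. Theorems 4.1.7 and 4.2.4 of Nesterov (2004) give
$$\langle\nabla\Phi^*(y)-\nabla\Phi^*(\mu),y-\mu\rangle\ge\frac{(t/2)^2}{1+t/2},\qquad\langle\nabla\Phi^*(y),u-y\rangle\le m .$$
Since $y-\mu=u-y$, we obtain $t-2\le t^2/(2+t)\le2m+\eta\langle Z,u-\mu\rangle$. ∎

### C.2 One episode

Fix an episode in a good phase. Let $\mu,\Sigma$ be the exact moments after its last cut, and let $Z$ be the value before the update. Write $\bar\zeta=\langle\mu,e_m\rangle$ and $\vartheta=(\theta_k,0)$.

By (11) and Lemma C.1(a), the targets lie in $\mathcal O$. Slack is nonnegative on $\mathcal O$, so the same lemma gives $\|e_m\|_\Sigma\le\bar\zeta$. Every target therefore has slack at most $2\bar\zeta$. With (S2),
$$1/K\le\varepsilon_k\le9R,\qquad\varepsilon_k\le2\delta_k+2\bar\zeta+1/K.\tag{12}$$

**Bias.** Equation (2) gives
$$\mathbb E_k\widehat\theta_k=(S+\mathbf I/K)^{-1}\sum_i8\langle x_{i,+}-x_{i,-},\theta_k\rangle e_i=(S+\mathbf I/K)^{-1}(S\vartheta+v),$$
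where $|v_i|\le8\sqrt p\,(\varepsilon_{i,+}+\varepsilon_{i,-})$ by (S2). Thus $\|v\|\le16m\varepsilon_k$. By (10), $\|(S+\mathbf I/K)^{-1}w\|_\Sigma\le\sqrt2\|w\|$ for every $w$. Using also $H\le m$, we get
$$\|\vartheta-\mathbb E_k\widehat\theta_k\|_\Sigma\le\sqrt2\,\|\vartheta/K-v\|\le25m\varepsilon_k,\qquad\|\widehat\theta_k\|_\Sigma\le16\sqrt2\,mHF_k\le\tfrac\Gamma{12}F_k .$$
Lemma C.1(c) then yields
$$\langle\mu-u,\vartheta-\mathbb E_k\widehat\theta_k\rangle\le\langle\mu-u,-25\eta m\varepsilon_kZ\rangle+100m^2\varepsilon_k .$$

Let $\mathrm{reg}_k=\langle x(\pi_k)-x(\pi^*),\theta_k\rangle$. The targets average to $\widehat\mu$, so $\mathbb E_k\mathrm{reg}_k\le\langle\widehat\mu-u,\vartheta\rangle+\sqrt p\,\varepsilon_k$. Since $\|\vartheta\|_\Sigma\le2R\sqrt p$, replacing $\widehat\mu$ by $\mu$ costs at most $\sqrt p/K\le\sqrt p\,\varepsilon_k$. Altogether,
$$\mathbb E_k\mathrm{reg}_k\le\mathbb E_k\langle\mu-u,g_k\rangle+102m^2\varepsilon_k-\Gamma\bar\zeta+\Gamma\zeta^\circ.\tag{13}$$

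**Stability.** By Lemma C.1(a), the bonus has $\Sigma$-norm at most $25m^{3/2}\varepsilon_k\le\Gamma\varepsilon_k/12$. Hence
$$\|g_k\|_\Sigma\le\Gamma(F_k/12+\bar\zeta+\varepsilon_k/12).$$
From $\bar\zeta\le4R$, $\varepsilon_k\le9R$ and $\eta\le1/(108\Gamma R)$, it follows that
$$\eta\|g_k\|_\Sigma\le\tfrac12,\qquad\eta\|g_k\|_\Sigma^2\le\eta\Gamma^2F_k+\tfrac\Gamma4\bar\zeta+\tfrac\Gamma{576}\varepsilon_k.\tag{14}$$

Add and subtract $\eta\|g_k\|_\Sigma^2$ in (13). The resulting coefficient of $\varepsilon_k$ is $(\frac{102}{300}+\frac1{576})\Gamma\le\frac38\Gamma$. After applying (12), the coefficient of $\bar\zeta$ is at most $(\frac34+\frac14-1)\Gamma=0$. Therefore
$$\mathbb E_k\mathrm{reg}_k\le\mathbb E_k\big[\langle\mu-u,g_k\rangle-\eta\|g_k\|_\Sigma^2+\eta\Gamma^2F_k\big]+\Gamma(\delta_k+\zeta^*+3/K).\tag{15}$$

### C.3 Summing over phases

*Proof of Lemma 4.1.* In a good phase, consider the potential $\log\int_{\mathcal O}e^{-\eta\langle Z,z\rangle}dz$. Cuts cannot increase it. By (14) and Lemma C.1(b), update $k$ increases it by at most $-\eta\langle\mu_k,g_k\rangle+\eta^2\|g_k\|^2_{\Sigma_k}$.

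The potential starts below the log-volume of a ball of radius $5R$. By (S1) and Jensen's inequality, its final value is at least $-\eta\langle u,\sum_kg_k\rangle$ plus the log-volume of a ball of radius $1/K$. So on every sample path,
$$\sum_{k\in\text{phase}}\big(\langle\mu_k-u,g_k\rangle-\eta\|g_k\|_{\Sigma_k}^2\big)\le\frac{m\log(5RK)}\eta=\widetilde O(m^3\sqrt{HN}).$$
The phase has at most $N$ flags, so $\eta\Gamma^2\sum_{k\in\text{phase}}F_k\le\Gamma\sqrt N$.

Multiply (15) by $\chi_k$, which is determined before the draws. Take expectations and sum over $k$. There are $O(dH\log K)$ phases, each with $N\le1+\sum_{k\le K}F_k$. By (3) and Jensen's inequality,
$$\mathbb E\sqrt{1+\textstyle\sum_kF_k}\le\sqrt{1+2\,\mathrm{Dev}_K(\pi^*)}.$$
Episode 1 and the phases that are not good contribute at most $H+H/K$. This proves the lemma. ∎

## Appendix D. Proofs for Section 5

*Proof of Theorem 5.3.* Let $V_c^\pi$, $V_r^\pi$ and $W^\pi$ be the true value functions of $\pi$ for the per-step costs $\langle c,r\rangle$, $r$ and $\nu$. Then $|V_c^\pi|\le\sqrt H$, every coordinate of $V_r^\pi$ lies in $[-1,1]$, and $0\le W^\pi\le2H$. The corresponding action values obey the same bounds.

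**Regression confidence.** On one layer, each scalar value function produced by Algorithm 3 is determined by its task, the matrix $\Xi_h$, and at most two rounded vectors of norm $O(HK)$. These functions form a fixed finite class of log-cardinality $O(d^2\log(2dHK))$.

Fix $f$ in this class, with bound $B\in\{\sqrt H,1,2H\}$ according to its task. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta'$ and for all $n<K$,
$$\Big\|\sum_{j\le n}\phi_{j,h}\big(f(s_{j,h+1})-P_hf(s_{j,h},a_{j,h})\big)\Big\|_{\Lambda_h^{-1}}\le B\sqrt{d\log K+2\log(1/\delta')}.$$
Regularization contributes prediction error at most $B\sqrt d\,\nu$. Rounding contributes at most $\|\phi\|/K\le\nu$. A union bound shows that, with probability $1-K^{-2}/2$, for all $n,h,f,v$,
$$|\mathrm{Fit}_h(v,f)-\langle\phi,v\rangle-P_hf|\le B\beta\nu\quad\text{pointwise}.\tag{16}$$

**Trajectory confidence.** For every possible output policy $\pi$ and every possible $(\Xi_h)_h$, consider the functions
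$$\tfrac12\Big(V_r^\pi(s_{\tau_\pi})-\sum_{h\ge\tau_\pi}r(s_h,a_h)\Big)_i,\qquad\mathbf 1\{\tau_\pi\le H\},\qquad\frac{W^\pi(s_{\tau_\pi})}{2H},\qquad\frac{\nu(s_h,a_h)^2}2 .$$
They take values in $[-1,1]$ and form a fixed class of log-cardinality $O(d^2H\log(2dHK))$.

For fixed $G$, $n$ and $\lambda\in(0,\frac12]$, Freedman's inequality (Beygelzimer et al., 2011, Theorem 1) gives
$$n|\widehat{\mathbb E}G-\overline{\mathbb E}G|\le\lambda n\overline{\mathbb E}G^2+\log(2/\delta')/\lambda$$
with probability $1-\delta'$. Take a union bound over $G$, $n$ and dyadic $\lambda\ge1/(2K)$, then optimize $\lambda$. For large enough $C_\beta$, with probability $1-K^{-2}/2$,
$$|\widehat{\mathbb E}G-\overline{\mathbb E}G|\le\sqrt{\iota\,\overline{\mathbb E}G^2/n}+\iota/n\quad\text{for all }G,n.\tag{17}$$
For $G\ge0$, this implies
$$\overline{\mathbb E}G\le2\widehat{\mathbb E}G+3\iota/n,\qquad\widehat{\mathbb E}G\le2\overline{\mathbb E}G+3\iota/n.\tag{18}$$
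A phase is *good* if (16) and (17) hold at its value of $n$. Fix such a phase and a call to RelLO with output $\pi$.

**The three recursions.** At every state,
$$V^{\rm pl}\le V_c^{\pi'}\ \text{ for all }\pi',\qquad V_c^\pi-V^{\rm pl}\le2\sqrt H\beta W^\pi,\tag{19}$$
$$\|V^{\rm ft}-V_r^\pi\|\le\sqrt p\,\beta W^\pi,\qquad W^\pi\le U\le5H\beta W^\pi.\tag{20}$$
We prove these by backward induction, using that clipping is monotone, is nonexpansive, and fixes the true action values.

By (16), the quantity clipped in Task 1 lies between $\langle c,r\rangle+P_hV^{\rm pl}-2\sqrt H\beta\nu$ and $\langle c,r\rangle+P_hV^{\rm pl}$. This gives $Q^{\rm pl}\le Q_c^{\pi'}$ and $Q_c^\pi-Q^{\rm pl}\le P_h(V_c^\pi-V^{\rm pl})+2\sqrt H\beta\nu$, and hence (19).

In Task 2, each layer adds at most $\beta\nu$ to the error of each coordinate. The quantity clipped in Task 3 lies between $P_hU+\nu$ and $P_hU+(1+4H\beta)\nu$. These two observations give (20).

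**Feature error.** Abbreviate $\widehat U=\widehat{\mathbb E}\,U(s_{\tau_\pi})$. By (1),
$$x(\pi)=\overline{\mathbb E}\Big[V_r^\pi(s_{\tau_\pi})-\sum_{h\ge\tau_\pi}r(s_h,a_h)\Big].$$
The integrand vanishes unless $\tau_\pi\le H$. By (17) and (18), replacing $\overline{\mathbb E}$ with $\widehat{\mathbb E}$ changes each coordinate by at most
$$2\sqrt{\iota\rho(\pi)/n}+2\iota/n\le3\sqrt{\iota\widehat\rho(\pi)/n}+6\iota/n.$$
By (20), replacing $V_r^\pi$ with $V^{\rm ft}$ changes the vector by at most $\sqrt p\,\beta\widehat U$. Projection cannot increase the error, so
$$\|\widehat x-x(\pi)\|\le\sqrt p\,\big(\beta\widehat U+3\sqrt{\iota\widehat\rho(\pi)/n}+6\iota/n\big).\tag{21}$$

**Optimization error.** Write $\nu_h=\nu(s_h,a_h)$. By (1) and (19),
$$\langle c,x(\pi)-x(\pi^*)\rangle=\mathbb E_\pi\big[(V_c^\pi-V_c^{\pi^*})(s_{\tau_{\pi^*}})\big]\le2\sqrt H\beta\ \mathbb E_\pi\sum_{h\ge\tau_{\pi^*}}\nu_h .$$
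For each past policy $\pi_j$, split the last sum at its first disagreement with $\pi$:
$$\sum_{h\ge\tau_{\pi^*}}\nu_h\le\sum_{h\ge\tau_{\pi_j}}\nu_h+\sum_h\mathbf 1\{\tau_{\pi^*}\le h<\tau_{\pi_j}\}\,\nu_h .$$
By (P), the first term satisfies
$$\mathbb E_\pi\sum_{h\ge\tau_{\pi_j}}\nu_h=\mathbb E_\pi W^\pi(s_{\tau_{\pi_j}})=\mathbb E_{\pi_j}W^\pi(s_{\tau_\pi}).\tag{22}$$
In the second term, the event $h<\tau_{\pi_j}$ means that the trajectory through $a_h$ agrees with $\pi_j$. By (P), the $h$-th summand has expectation at most $\mathbb E_{\pi_j}[\mathbf 1\{\tau_{\pi^*}\le H\}\nu_h]$. Averaging over $j$ and applying Cauchy–Schwarz gives
$$\langle c,x(\pi)-x(\pi^*)\rangle\le2\sqrt H\beta\Big(\overline{\mathbb E}\,W^\pi(s_{\tau_\pi})+\sqrt{\rho(\pi^*)}\sum_h\sqrt{\overline{\mathbb E}\nu_h^2}\Big).$$

The matrix $\Lambda_h$ contains the stored features, so (5) implies $\widehat{\mathbb E}\nu_h^2\le2d/n$. By (18), $\overline{\mathbb E}\nu_h^2\le(4d+6\iota)/n\le16\iota/n$. By (18) and (20), $\overline{\mathbb E}\,W^\pi(s_{\tau_\pi})\le2\widehat U+6H\iota/n$. Hence
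$$\langle c,x(\pi)-x(\pi^*)\rangle\le\sqrt H\beta\,(4\widehat U+12H\iota/n)+\zeta^*.\tag{23}$$
Inequalities (21) and (23) prove (4) when $\Delta<2R$. When $\Delta=2R$, (4) holds because $\widehat x$, $x(\pi)$ and $x(\pi^*)$ all have norm at most $R$.

**Size of the certificate.** By (22) and Cauchy–Schwarz,
$$\overline{\mathbb E}\,W^\pi(s_{\tau_\pi})\le\frac1n\sum_{j\le n}\sqrt{\mathrm{dis}(\pi,\pi_j)\Psi(\pi)}\le\sqrt{\rho(\pi)\Psi(\pi)}.$$
With (18) and (20), this gives
$$\widehat U\le5H\beta\big(2\sqrt{\rho(\pi)\Psi(\pi)}+6H\iota/n\big),\qquad\sqrt{\iota\widehat\rho(\pi)/n}\le\sqrt{2\iota\rho(\pi)/n}+2\iota/n .$$
Substituting into the definition of $\Delta$ and using $\sqrt\iota\le H\beta$ proves (7). ∎

## Appendix E. Proofs for Section 6

**Lemma E.1 (Number of cuts).** *If all moment estimates satisfy (10), then $10R\eta\|Z\|\le K^2$ throughout, and each episode adds at most $N_{\max}$ cuts. This holds whether or not the phase is good.*

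*Proof.* By (11) and Lemma C.1(a), all targets lie in $\mathcal O$. Thus $0\le\varepsilon_k\le9R$, and $0\le25\eta m\varepsilon_k\le1$. An update therefore increases $\|Z\|$ by at most $\|\widehat\theta_k\|+\Gamma\le16mHK+\Gamma\le2\Gamma K$. It follows that $10R\eta\|Z\|\le K^2$.

A one-dimensional log-concave law with variance one has density at most $1$ and mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Apply this to the standardized marginal of $q$ along the normal of a cut. By (11), the removed halfspace contains a point within $1/8$ of the mean, so its mass is at least $1/e-1/8>1/5$.

Each cut therefore lowers $\log\int_{\mathcal O}e^{-\eta\langle Z,z\rangle}dz$ by at least $1/5$. By Lemma 5.1, $\mathcal O$ contains a unit ball, and it lies in the ball of radius $5R$. While $Z$ is fixed, the total decrease is at most $m\log(5R)+10R\eta\|Z\|$. This proves the bound on the number of cuts. ∎
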